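# Linear Regression With Random Inputs and Mean-Square Bounded Noise: A One-Dimensional Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Granichin showed that randomized stochastic approximation estimates regression parameters consistently under biased or deterministic observation noise. The noise needs bounded second moments, and the inputs must be nondegenerate, identically distributed, and independent of the past and of the current noise, with known mean and finite fourth moment. For step-size $1/n$ and a sufficiently large gain, he bounded the mean-square error matrix by $S/n+o(1/n)$, where $S$ solves a Lyapunov equation. We derive both results from one scalar inequality, obtained by measuring the error in units of $S$. No matrix recursion lemma or martingale convergence theorem is used. A separate short argument covers the least-squares algorithm.**

***Index Terms*—Linear regression, Lyapunov equation, randomized algorithm, rate of convergence, stochastic approximation.**

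## I. Introduction

Suppose that an unknown vector $\theta$ is measured through known random inputs $\varphi_n$:

$$y_n=\varphi_n^{\mathrm T}\theta+\text{noise}.$$

The noise may be biased, correlated, or chosen by an opponent who sees the past. If each input is drawn afresh, multiplying the residual by the centered input removes the bias. The main result of Granichin [1, Ths. 1 and 2] is that, under moment and step-size conditions, the resulting stochastic approximation algorithm converges almost surely and in mean square. For step-size $1/n$ and a sufficiently large gain, its mean-square error matrix satisfies $V_n\le S/n+o(1/n)$.

This note gives a simpler proof of that result. We follow a single number, the least $t_n$ for which $V_n\le t_nS$. With step-sizes $\alpha_n$, and after an arbitrarily small enlargement of $S$, it satisfies

$$t_n\le\bigl(1-(1+g_n)\alpha_n+K\alpha_n^2\bigr)t_{n-1}+g_n\alpha_n^2 .$$

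The coefficient $g_n$ depends on the direction in which the error is worst, and we know only that it lies between two positive constants. This is enough, because the equation for $S$ puts *the same* $g_n$ in the damping and in the noise term. For $\alpha_n=1/n$, the inequality bounds $nt_n$ by a weighted average of its previous value and $1+o(1)$, which proves the rate. For general step-sizes it gives mean-square convergence, and a stopping argument then gives almost sure convergence.

Regression with arbitrary noise was studied by Goldenshluger and Polyak [2] for centered inputs; see also [3]. The proof in [1] expands the squared error twice, as a scalar and as a matrix. It applies the Robbins–Siegmund theorem [4] to the first expansion. It then applies a lemma of Polyak on matrix recursions [5] to $V_n$, and again to $nV_n-S$.

The classical route to the limiting matrix is to unroll the recursion and estimate products of its coefficients, as in Sacks [6]. Chen *et al.* [7] analyze the recursion for $nV_n-S$ under additive noise and reach random coefficient matrices by coupling. Haque *et al.* [8] obtain exact leading terms for two time scales, and Zhang and Xie [9] contract the covariance recursion in an auxiliary Lyapunov norm. The papers [7]–[9] allow Markovian noise and quantify the remainder, which we do not attempt. For the result of [1], our argument needs no matrix products, comparison process, or recursion for $nV_n-S$. It also obtains the rate without a preliminary bound on the error.

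The closest ideas known to us are those of Jain *et al.* [10, Lemma 5] and Ge *et al.* [11]. They bound the covariance of least-squares stochastic gradient iterates by a multiple of the identity, as a crude first estimate. Here the coordinates are chosen so that a bound of this form is already the final one. Seo [12] uses the Lyapunov equation as a one-step identity for constant step-size. Our two auxiliary lemmas are classical. One is an elementary form of Chung's lemma [13], and the other is Kolmogorov's first-passage argument for an almost supermartingale (cf. [4], [14]). Both are proved below.

Section II gives the model and assumptions. Section III states the main result as Theorems 1 and 2, and the companion least-squares result as Theorem 3, numbered as in [1]. Section IV illustrates the choice of coordinates, and Section V concludes. All proofs are in the Appendix. The filtering bound [1, Th. 4] concerns a different model and is not considered.

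## II. Problem Formulation and Assumptions

The linear regression (LR) model is

$$y_n=\varphi_n^{\mathrm T}(\theta+w_n)+v_n,\qquad n=0,1,\ldots\tag{1}$$

The output $y_n\in\mathbb R$ and the input $\varphi_n\in\mathbb R^d$ are observed. The noises $v_n\in\mathbb R$ and $w_n\in\mathbb R^d$ are not.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Symmetric matrices are ordered as quadratic forms. A matrix is Hurwitz if all its eigenvalues have negative real parts. The $\sigma$-algebra generated by $\varphi_k,w_k,v_k$ for $k\le n$ is denoted by $\mathcal F_n$.

The following conditions are imposed for all $n\ge1$.

**A)** The inputs are identically distributed with known mean $m$, and $\varphi_n$ is independent of $\sigma(\mathcal F_{n-1},v_n,w_n)$. The centered input $\Delta_n=\varphi_n-m$ satisfies
$$\mathrm E\{\Delta_n\Delta_n^{\mathrm T}\}=B>0,\qquad \mathrm E\|\Delta_n\|^4<\infty .$$

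**B)** The vector $w_n$ is independent of $\sigma(\mathcal F_{n-1},v_n)$, and
$$\mathrm Ew_n=0,\qquad \mathrm E\{w_nw_n^{\mathrm T}\}\le Q_w,\qquad \mathrm Ev_n^2\le\sigma_v^2 .$$

The hypotheses of [1] imply these. Assumption A) there also requires $\Delta_n$ to be symmetrically distributed, and Assumption Bii) there is our B). For almost sure convergence, [1] uses Assumption Bi), whose moment bounds are $\mathrm E\{v_n^2|\mathcal F_{n-1}\}\le\sigma_v^2$ and $\mathrm E\|w_n\|^2\le\sigma_w^2$. It implies B) with $Q_w=\sigma_w^2I$.

## III. Estimation of the LR Parameters

Fix a symmetric matrix $\Gamma>0$, nonrandom step-sizes $\alpha_n\ge0$, and a nonrandom initial vector $\hat\theta_0$. The randomized stochastic approximation algorithm is

$$\hat\theta_n=\hat\theta_{n-1}-\alpha_n\Gamma\Delta_n\bigl(\varphi_n^{\mathrm T}\hat\theta_{n-1}-y_n\bigr).\tag{2}$$

Put $e_n=\hat\theta_n-\theta$ and $V_n=\mathrm E\{e_ne_n^{\mathrm T}\}$.

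*Theorem 1:* Suppose that A) and B) hold, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Then $V_n\to0$ for algorithm (2). If also $\sum\alpha_n^2<\infty$, then $\hat\theta_n\to\theta$ a.s.

The rate depends on the noise through the matrix

$$R_0=\mathrm E\bigl\{(\sigma_v^2+\varphi_n^{\mathrm T}Q_w\varphi_n)\Delta_n\Delta_n^{\mathrm T}\bigr\}.\tag{3}$$

*Theorem 2:* Suppose that A) and B) hold, $\alpha_n=1/n$, and $\frac12I-\Gamma B$ is Hurwitz. Take any symmetric $R\ge R_0$, and let $S$ be the unique solution of

$$\Gamma BS+SB\Gamma-S=\Gamma R\Gamma.\tag{4}$$

Then, for algorithm (2),

$$V_n\le n^{-1}S+o(n^{-1})I.\tag{5}$$

In [1], the bound is stated for symmetrically distributed $\Delta_n$ and

$$R=\bigl(\sigma_v^2(1+\|m\|^2\rho)+\|m\|^2\mathrm{Tr}[Q_w]\bigr)B+\mathrm E\{\Delta_n\Delta_n^{\mathrm T}Q_w\Delta_n\Delta_n^{\mathrm T}\},\qquad\rho>0.\tag{6}$$

Symmetry makes the third moments of $\Delta_n$ vanish, so that

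$$R_0=(\sigma_v^2+m^{\mathrm T}Q_wm)B+\mathrm E\{\Delta_n\Delta_n^{\mathrm T}Q_w\Delta_n\Delta_n^{\mathrm T}\}.$$

Since $m^{\mathrm T}Q_wm\le\|m\|^2\mathrm{Tr}[Q_w]$, the matrix (6) satisfies $R\ge R_0$, even for $\rho=0$. Thus Theorem 2 contains [1, Th. 2].

*Remark:* If, in Theorem 2, $\mathrm Ev_n^2=\sigma_v^2>0$ and $\mathrm E\{w_nw_n^{\mathrm T}\}=Q_w$ for all $n$, then $nV_n$ converges to the solution $S_0$ of (4) with $R=R_0$.

The randomized least-squares algorithm also starts from a nonrandom $\hat\theta_0$. With $\gamma_0>0$, it is

$$\hat\theta_n=\hat\theta_{n-1}-\Gamma_n\Delta_n\bigl(\varphi_n^{\mathrm T}\hat\theta_{n-1}-y_n\bigr),\qquad
\Gamma_n=\Gamma_{n-1}-\frac{\Gamma_{n-1}\Delta_n\Delta_n^{\mathrm T}\Gamma_{n-1}}{1+\Delta_n^{\mathrm T}\Gamma_{n-1}\Delta_n},\qquad\Gamma_0=\gamma_0^{-1}I.\tag{7}$$

*Theorem 3:* Under A) and B), the estimates (7) converge to $\theta$ a.s. If also $|v_n|$, $\|w_n\|$, and $\|\Delta_n\|$ are a.s. bounded by a constant, then $\mathrm E\|\hat\theta_n-\theta\|^2=O(1/n)$.

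## IV. An Example

The choice of coordinates matters even for convergence alone. Take

$$B=\begin{pmatrix}1&0\\0&16\end{pmatrix},\qquad\Gamma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad\Gamma B+B\Gamma=\begin{pmatrix}4&17\\17&64\end{pmatrix}.$$

The eigenvalues $17\pm\sqrt{241}$ of $\Gamma B$ exceed $1/2$, so this pair is admissible in Theorems 1 and 2. However, $\Gamma B+B\Gamma$ has determinant $-33$. The mean drift of (2) therefore increases the Euclidean error in some directions.

The almost sure argument printed in [1] needs $\Gamma B+B\Gamma>0$, so it requires a change of norm for such a pair. In the coordinates $S^{-1/2}e_n$, the corresponding matrix always exceeds $I$; see (12). The substitution that gives the rate thus settles this point too.

## V. Concluding Remarks

In coordinates where $S=I$, the matrix bound (5) is a statement about one eigenvalue, and that eigenvalue obeys a one-dimensional recursive inequality. The proof also shows that two hypotheses of [1] can be dropped: the symmetry of the input distribution and the conditional form of the bound on $v_n^2$. In the proof of Theorem 2, the regression model serves only to establish (10) and (11). The argument therefore applies to any recursion with those two properties.

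## Appendix

The letter $C$ denotes finite nonrandom constants that do not depend on $n$ and may change from line to line.

### Auxiliary Facts

We first recall Lyapunov's formula. Let $H=\frac12I-\Gamma B$ be Hurwitz. Integrating the derivative of $\exp(sH)S\exp(sH^{\mathrm T})$ over $s\ge0$ shows that any solution of (4) equals

$$S=\int_0^\infty\exp(sH)\,\Gamma R\Gamma\,\exp(sH^{\mathrm T})\,ds.\tag{8}$$

Hence the square linear system (4) has exactly one solution. It is linear in $R$, and it is symmetric positive definite when $R$ is.

*Lemma 1:* Let real sequences satisfy $0\le\beta_n\le1$ and $s_n\le(1-\beta_n)s_{n-1}+\beta_nb_n$ for all large $n$. If $\sum\beta_n=\infty$ and $b_n\to b$, then $\limsup s_n\le b$.

*Proof:* Fix $b'>b$. For large $n$, we have $s_n-b'\le(1-\beta_n)(s_{n-1}-b')$. Iterate, and note that the product of the factors $1-\beta_n$ tends to zero. ∎

*Lemma 2:* Let $Y_n\ge0$ be $\mathcal F_n$-measurable with $\mathrm EY_n\to0$. Suppose that $\mathrm E\{Y_n|\mathcal F_{n-1}\}\le Y_{n-1}+r_n$ for all $n\ge n_0$, where $r_n\ge0$ and $\sum\mathrm Er_n<\infty$. Then $Y_n\to0$ a.s.

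*Proof:* Fix $\varepsilon>0$ and a large $N$. Let $\tau$ be the first $k\ge N$ with $Y_k>\varepsilon$. Since $\{\tau\ge k\}\in\mathcal F_{k-1}$,

$$\varepsilon\,\mathrm P\{\tau\le n\}\le\mathrm EY_{\min(\tau,n)}=\mathrm EY_N+\sum_{k=N+1}^n\mathrm E\{\mathbf 1_{\{\tau\ge k\}}(Y_k-Y_{k-1})\}\le\mathrm EY_N+\sum_{k>N}\mathrm Er_k .$$

Letting $n\to\infty$ and then $N\to\infty$ gives $\mathrm P\{\limsup Y_n>\varepsilon\}=0$. ∎

### The Scalar Inequality

Put $\xi_n=v_n+\varphi_n^{\mathrm T}w_n$. By A), the mean of $\Delta_n\xi_n$ given $\mathcal F_{n-1},v_n,w_n$ is $Bw_n$. Also, $\mathrm E\{v_nw_n\}=0$, so $\mathrm E\{\xi_n^2|\varphi_n\}\le\sigma_v^2+\varphi_n^{\mathrm T}Q_w\varphi_n$. Hence

$$\mathrm E\{\Delta_n\xi_n|\mathcal F_{n-1}\}=0,\qquad\mathrm E\{\xi_n^2\Delta_n\Delta_n^{\mathrm T}\}\le R_0.\tag{9}$$

Algorithm (2) can be written as

$$e_n=(I-\alpha_n\Gamma B)e_{n-1}+\alpha_n\Gamma\zeta_n,\qquad\zeta_n=\Delta_n\xi_n+(B-\Delta_n\varphi_n^{\mathrm T})e_{n-1}.\tag{10}$$

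The matrix $B-\Delta_n\varphi_n^{\mathrm T}$ is centered, square integrable, and independent of $\mathcal F_{n-1}$. In particular, every $e_n$ is square integrable, by induction.

*For the rest of this subsection, assume that $\frac12I-\Gamma B$ is Hurwitz and $R>R_0$.* Choose $\varepsilon>0$ with $(1+\varepsilon)R_0\le R$. Apply the inequality $(a+b)(a+b)^{\mathrm T}\le(1+\varepsilon)aa^{\mathrm T}+(1+\varepsilon^{-1})\|b\|^2I$ to the two terms of $\zeta_n$. Together with (9), this yields

$$\mathrm E\{\zeta_n|\mathcal F_{n-1}\}=0,\qquad\mathrm E\{\zeta_n\zeta_n^{\mathrm T}\}\le R+C\,\mathrm{Tr}[V_{n-1}]\,I.\tag{11}$$

Now set

$$x_n=S^{-1/2}e_n,\qquad L=S^{-1/2}\Gamma,\qquad A=LBS^{1/2},\qquad G=LRL^{\mathrm T}>0 .$$

In these coordinates, (10) and (4) become

$$x_n=(I-\alpha_nA)x_{n-1}+\alpha_nL\zeta_n,\qquad A+A^{\mathrm T}=I+G.\tag{12}$$

Define $t_n=\max_{\|u\|=1}\mathrm E(u^{\mathrm T}x_n)^2$, so that $V_n\le t_nS$. Let $u$ attain the maximum at time $n$, and put $g_n=u^{\mathrm T}Gu$. By (11), the two terms of $x_n$ are orthogonal in mean square, and

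$$t_n=\mathrm E\bigl((u-\alpha_nA^{\mathrm T}u)^{\mathrm T}x_{n-1}\bigr)^2+\alpha_n^2\,\mathrm E(u^{\mathrm T}L\zeta_n)^2\le\|u-\alpha_nA^{\mathrm T}u\|^2\,t_{n-1}+\alpha_n^2(g_n+Ct_{n-1}).$$

By (12), $\|u-\alpha_nA^{\mathrm T}u\|^2=1-(1+g_n)\alpha_n+\alpha_n^2\|A^{\mathrm T}u\|^2$. Therefore, for a constant $K$,

$$t_n\le\bigl(1-(1+g_n)\alpha_n+K\alpha_n^2\bigr)t_{n-1}+g_n\alpha_n^2,\qquad0<\lambda_{\min}(G)\le g_n\le\|G\|.\tag{13}$$

### Proof of Theorem 1

The eigenvalues of $\Gamma B$ are positive, because it is similar to $\Gamma^{1/2}B\Gamma^{1/2}$. Replacing $(\Gamma,\alpha_n)$ by $(c\Gamma,\alpha_n/c)$ leaves (2) unchanged. Taking $c$ large, we may thus assume that $\frac12I-\Gamma B$ is Hurwitz. Let $R=R_0+I$.

For large $n$ we have $K\alpha_n\le g_n$, and (13) gives

$$t_n\le(1-\alpha_n)t_{n-1}+\alpha_n(g_n\alpha_n).$$

By Lemma 1, $t_n\to0$. Hence $V_n\to0$.

Next, (12) gives $\|I-\alpha_nA\|^2\le1-\alpha_n+\alpha_n^2\|A\|^2\le1$ for large $n$. For such $n$,

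$$\mathrm E\{\|x_n\|^2|\mathcal F_{n-1}\}\le\|x_{n-1}\|^2+\alpha_n^2\,\mathrm E\{\|L\zeta_n\|^2|\mathcal F_{n-1}\}.$$

The last term has mean at most $C\alpha_n^2$, by (11) and $V_n\to0$. If $\sum\alpha_n^2<\infty$, Lemma 2 shows that $x_n\to0$ a.s. ∎

### Proof of Theorem 2

First let $R>R_0$. Multiply (13) by $n$ and put $s_n=nt_n$. For $n\ge2$,

$$s_n\le(1-\beta_n)s_{n-1}+\frac{g_n}{n},\qquad\beta_n=\frac{g_n-K/n}{n-1}.$$

Since $g_n$ lies between two positive constants, $\beta_n\in(0,1)$ for large $n$, $\sum\beta_n=\infty$, and $g_n/(n\beta_n)\to1$. Lemma 1 gives $\limsup nt_n\le1$. As $V_n\le t_nS$, this proves (5).

If only $R\ge R_0$, apply the preceding case to $R+\delta I$ with $\delta>0$. By (8), this replaces $S$ by $S+\delta S'$ for a fixed matrix $S'$. Thus $\limsup\lambda_{\max}(nV_n-S)\le\delta\|S'\|$ for every $\delta>0$, which is (5). ∎

This completes the proof of the main result. The remaining two arguments concern the supplementary statements.

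### Proof of the Remark

Now $R_0>0$, and equality holds in (9). Take $R=(1-\varepsilon)R_0$ with $0<\varepsilon<1$, so that $S=(1-\varepsilon)S_0$. Theorem 2 gives $V_n=O(1/n)$. Hence the inequality $(a+b)(a+b)^{\mathrm T}\ge(1-\varepsilon)aa^{\mathrm T}-\varepsilon^{-1}\|b\|^2I$ yields $\mathrm E\{\zeta_n\zeta_n^{\mathrm T}\}\ge R-Cn^{-1}I$.

Use the coordinates (12) for this $S$, but define $t_n$ and $u$ by the minimum instead of the maximum. The computation preceding (13) then gives

$$t_n\ge\Bigl(1-\frac{1+g_n}{n}\Bigr)t_{n-1}+\frac{g_n-C/n}{n^2}.$$

Lemma 1, with $s_n=-nt_n$ and $\beta_n=g_n/(n-1)$, shows that $\liminf nt_n\ge1$. Since $V_n\ge t_n(1-\varepsilon)S_0$ and $\varepsilon$ is arbitrary, this lower bound matches (5). ∎

### Proof of Theorem 3

Here $e_n$ is the error of (7). Direct multiplication shows that $\Gamma_n^{-1}=\Gamma_{n-1}^{-1}+\Delta_n\Delta_n^{\mathrm T}$. Therefore $z_n=\Gamma_n^{-1}e_n$ satisfies

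$$z_n=z_{n-1}+\Delta_n(\xi_n-m^{\mathrm T}e_{n-1}).$$

By (9) and $\|e_n\|\le\|z_n\|/\gamma_0$, this is a martingale with square-integrable terms. Consequently,

$$\mathrm E\{\|z_n\|^2|\mathcal F_{n-1}\}\le\|z_{n-1}\|^2+c\|e_{n-1}\|^2+\eta_n,\tag{14}$$

where $c=2\|m\|^2\mathrm{Tr}[B]$, $\eta_n=2\mathrm E\{\|\Delta_n\xi_n\|^2|\mathcal F_{n-1}\}$, and $\mathrm E\eta_n\le2\mathrm{Tr}[R_0]$.

As in [4] and [14], we divide by a product. The variable $p_n=\prod_{k=0}^{n-1}(1+c\|\Gamma_k\|^2)\ge1$ is $\mathcal F_{n-1}$-measurable. By (14), $U_n=\|z_n\|^2/p_n$ satisfies $\mathrm E\{U_n|\mathcal F_{n-1}\}\le U_{n-1}+\eta_n$. Hence $\mathrm EU_n=O(n)$, and Lemma 2 with $r_n=\eta_n/n^2$ gives $U_n/n^2\to0$ a.s.

By the strong law of large numbers, $n\Gamma_n\to B^{-1}$ a.s., so $\sup_np_n<\infty$ a.s. The first assertion follows from

$$\|e_n\|^2\le\|n\Gamma_n\|^2\,p_n\,U_n/n^2 .$$

Now let the noises and inputs be bounded. From (7),

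$$\|\Gamma_n\Delta_n\|^2=\frac{\|\Gamma_{n-1}\Delta_n\|^2}{(1+\Delta_n^{\mathrm T}\Gamma_{n-1}\Delta_n)^2}\le\mathrm{Tr}[\Gamma_{n-1}-\Gamma_n].$$

Telescoping and the Cauchy–Schwarz inequality give $\sum_{k=1}^n\|\Gamma_k\Delta_k\|\le\sqrt{nd/\gamma_0}$. Also from (7), $1+\|e_n\|\le(1+C\|\Gamma_n\Delta_n\|)(1+\|e_{n-1}\|)$. Hence $\|e_n\|^2\le C\exp(C\sqrt n)$ a.s.

Hoeffding's inequality [15] states that independent centered variables with $|X_k|\le a$ satisfy

$$\mathrm P\{|X_1+\dots+X_n|\ge n\delta\}\le2\exp\bigl(-n\delta^2/(2a^2)\bigr),\qquad\delta>0 .$$

Apply it to each entry of $\Delta_k\Delta_k^{\mathrm T}-B$ with $\delta=\lambda_{\min}(B)/(2d)$. For some $\kappa>0$, we get $\Gamma_n^{-1}\ge\frac n2\lambda_{\min}(B)I$ outside an event of probability at most $2d^2\exp(-\kappa n)$. With $\mu_n=1+\mathrm E\|z_n\|^2$, it follows that

$$\mathrm E\|e_n\|^2\le Cn^{-2}\mathrm E\|z_n\|^2+C\exp(C\sqrt n-\kappa n)\le Cn^{-2}\mu_n .$$

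Then (14) gives $\mu_{n+1}\le(1+Cn^{-2})\mu_n+C$. Since $\prod(1+Cn^{-2})<\infty$, we obtain $\mu_n=O(n)$, and so $\mathrm E\|e_n\|^2=O(1/n)$. ∎
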